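\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{cs}{Case Study}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\Box$\par\medskip}
\newcommand{\TT}{{\mathfrak T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-optimal driving strategies in quasi-polynomial time for a fleet of trains with safe separation and a slightly relaxed timetable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an approximation scheme for the problem of driving $m$ trains in a fixed order through $n$ signalled sections with least tractive energy, subject to time windows and the full set of safe-separation inequalities. The trains may differ, the track need not be level and no convexity is assumed. We assume that the physical data are uniformly bounded and Lipschitz, that each train can stop within one section and that the gradients are moderate. Unscheduled halts are allowed. Let $T$ bound the time allowed for one journey, in units of the time needed to cross the shortest section at top speed. For each fixed $\eps>0$ our algorithm takes $m\,T^{O(\log T)}$ operations, whereas there are $2^{(m-1)(n-1)}$ combinations of active separation constraints. The strategies it returns obey the equations of motion and the separation conditions exactly, use at most $\eps mT$ more energy than the global minimum, and run within $\eps T$ of the timetable stretched by the factor $1+\eps$. The number of operations is polynomial if the minimum is taken over strategies with bounded headways. Under the same physical assumptions the least line-occupancy timespan can be attained to within a factor $1+\eps$ in quasi-polynomial time, with no constraint relaxed. The constants are large and the results concern complexity rather than practical computation.
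\end{abstract}

\section{Introduction}
\label{s:int}

On a busy railway the most economical way to drive one train depends on how the others are driven. Trackside signals divide the line into sections, and a train that is to meet only green signals must keep an empty section between itself and the train ahead. A driver who saves energy by coasting may therefore force the next driver to brake.

Howlett, Pudney and Albrecht \cite[Problem 2]{hpa} posed the problem of choosing the signal times for a whole fleet so that the trains are safely separated and total energy is least. They described it as intractable for large fleets, because the available method examines every combination of active constraints, and they solved instead the problem in which the active constraints are specified in advance. In this paper we return to the general problem. We show that the exponential growth disappears once a small tolerance is allowed in the energy and the timetable.

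Sections~\ref{s:em}--\ref{s:ass} describe the model, the problem and the assumptions. Section~\ref{s:mtr} states the theorems, Section~\ref{s:atr} gives three consequences and Section~\ref{s:term} collects some terminology.

\subsection{The equations of motion}
\label{s:em}

The signals are at $x_0<x_1<\cdots<x_n$, where $n\ge2$. Train $\TT_i$, for $i=1,\ldots,m$, has position $x(t)$ and Lipschitz continuous speed $v=\dot x$. For almost all $t$,
\begin{equation}
\label{em}
\dot v=u-r_i(v)+g_i(x),\qquad -K_i(v)\le u\le H_i(v),\qquad 0\le v\le V_i(x).
\end{equation}
Here $u$ is the applied force per unit mass, $H_i$ and $K_i$ are the traction and braking limits, $r_i$ is the resistance, $g_i$ is the gradient acceleration and $V_i$ is the speed limit. If we write
$$
A_i^+(x,v)=H_i(v)-r_i(v)+g_i(x),\qquad A_i^-(x,v)=K_i(v)+r_i(v)-g_i(x)
$$
then the bounds on $u$ become $-A_i^-\le\dot v\le A_i^+$.

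Each train has its own scheduled stops among the signal locations. A motion is {\em admissible} if it satisfies (\ref{em}), is at rest whenever it is at $x_n$, and comes to rest for a time of at least $\sigma_{i,j}$ at each scheduled stop $x_j$ that it passes after its starting point. A train may also halt elsewhere. The energy of a motion is $\int\max\{u,0\}\,v\,dt$. A {\em strategy} gives each train an admissible motion from rest at $x_0$ to rest at $x_n$. Its energy $J$ is the sum of the individual energies.

\subsection{The separation conditions}
\label{s:sep}

For $j<n$ the {\em signal time} $t_{i,j}$ is the last time at which $\TT_i$ is at $x_j$. The signal time $t_{i,n}$ is the time of arrival at $x_n$. As in \cite{hpa}, a strategy is {\em safe} if
\begin{equation}
\label{safe}
t_{i,j+2}\le t_{i+1,j}\qquad\mbox{for } 1\le i<m \mbox{ and } 0\le j\le n-2.
\end{equation}

\subsection{A general formulation of the train separation problem}
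\label{s:gf}

A timetable specifies a window $[d_{i,j},f_{i,j}]$ for each signal time. A window may be a single point or may cover the whole journey. We suppose that $T\ge n$ and that
$$
d_{i,0}\le d_{i,j}\le f_{i,j}\le f_{i,n}\le d_{i,0}+T.
$$
Thus $T$ bounds the duration of one journey, while the service as a whole may last much longer. Since the trains keep their order we may suppose that $d_{i,0}$ and $f_{i,n}$ are nondecreasing in $i$.

\begin{problem}
\label{p1}
Call a strategy feasible if it is safe and $d_{i,j}\le t_{i,j}\le f_{i,j}$ for all $i$ and $j$. Minimize $J$ over all feasible strategies. $\hfill\Box$
\end{problem}

We denote the infimum by $J^*$, with $J^*=\infty$ if no strategy is feasible.

\subsection{The assumptions on the track and the performance functions}
\label{s:ass}

Choose units in which every section has length at least $1$ and every speed limit is at most $1$. Fix an integer $\Lambda\ge2$, independent of $m$, $n$ and $T$. We assume the following for every train.

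\begin{itemize}
\item[(A1)] {\em The data are bounded.} We have $1\le x_j-x_{j-1}\le\Lambda$, $\sigma_{i,j}\le\Lambda$ and $1/\Lambda\le V_i\le1$. The functions $H_i,K_i,r_i$ on $[0,1]$ and $g_i,V_i$ on $[x_0,x_n]$ have absolute values and Lipschitz constants at most $\Lambda$.
\item[(A2)] {\em A train can stop within one section.} There is a given rate $\beta_i\ge1/\Lambda$ such that, if $\TT_i$ enters a section at any permitted speed, it can decelerate at the constant rate $\beta_i$ without violating (\ref{em}) and will then come to rest in that section.
\item[(A3)] {\em The gradients are moderate.} For both signs, all $x$, all $0\le v\le V_i(x)$ and all $0\le\rho\le1$,
$$
A_i^{\pm}(x,\rho v)\ge\rho^2A_i^{\pm}(x,v)+(1-\rho)/\Lambda.
$$
\end{itemize}

Assumption (A2) expresses the premise of three-aspect signalling, since a driver who passes a yellow signal must be able to stop at the next one. Assumption (A3) says that a motion repeated at reduced speed leaves some traction and braking to spare. It holds whenever
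\begin{equation}
\label{a3test}
2A_i^{\pm}-v\,\partial A_i^{\pm}/\partial v\ge2/\Lambda
\end{equation}
for almost all $v$, as one sees by integrating the derivative of $\rho^{-2}A_i^{\pm}(x,\rho v)$ with respect to $\rho$. A train may need several sections to regain its speed after braking.

\subsection{The main theoretical results}
\label{s:mtr}

An {\em operation} is an arithmetic operation, a comparison, a rounding or an evaluation of one of the functions in (\ref{em}). The constant $C$ depends only on $\Lambda$, and $C_\eps$ depends only on $\Lambda$ and $\eps$.

\begin{theorem}
\label{t1}
Assume {\rm (A1)--(A3)} and let $0<\eps\le1$. There is an algorithm that uses at most $C_\eps\,m\,T^{(C/\eps)\log T}$ operations and either reports correctly that $J^*=\infty$ or returns a safe strategy with
\begin{equation}
\label{relax}
(1+\eps)\,d_{i,j}\le t_{i,j}\le(1+\eps)\,f_{i,j}+\eps T\qquad\mbox{for all } i,j
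\end{equation}
and with $J\le J^*+\eps mT$.
\end{theorem}

The error $\eps T$ in (\ref{relax}) does not accumulate from train to train. For frequent services the running time can be reduced. We say that a strategy has {\em bounded headways} if
\begin{equation}
\label{head}
t_{i+1,j}-t_{i,j}\le\Lambda\qquad\mbox{for } 1\le i<m \mbox{ and } 0\le j\le n.
\end{equation}
Let $J^*_\Lambda$ be the infimum of $J$ over feasible strategies with bounded headways.

\begin{theorem}
\label{t2}
Assume {\rm (A1)--(A3)} and let $0<\eps\le1$. There is an algorithm that uses at most $C_\eps\,m\,T^{C/\eps}$ operations and either reports correctly that $J_\Lambda^*=\infty$ or returns a safe strategy that satisfies {\rm (\ref{relax})} and has $J\le J^*_\Lambda+\eps mT$. The returned strategy need not satisfy {\rm (\ref{head})}.
\end{theorem}

\subsection{Application of the theoretical results}
\label{s:atr}

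We say that a safe strategy has {\em reserve} $\eps$ if $d_{i,j}\le t_{i,j}\le f_{i,j}-\eps T$ for all $i,j$ and if each motion $x(t)$ remains admissible when it is replaced by $x((1+\eps)t)$. The {\em line-occupancy timespan} of a strategy is $t_{m,n}-t_{1,0}$.

\begin{corollary}
\label{c1}
Assume {\rm (A1)--(A3)} and let $0<\eps\le1$.
\begin{itemize}
\item[{\rm (a)}] If the track is level, $r_i\ge1/\Lambda$ for all $i$ and $T\le\Lambda n$, then the strategy in Theorem~\ref{t1} has $J\le(1+\Lambda^2\eps)J^*$.
\item[{\rm (b)}] If some strategy has reserve $\eps$ and energy $J'$, then a strategy that is feasible for the original timetable and has $J\le J'+C\eps mT$ can be found within the operation count of Theorem~\ref{t1}.
\item[{\rm (c)}] A safe strategy whose line-occupancy timespan is at most $1+\eps$ times the infimum over all safe strategies can be found in $C_\eps(m+n)^{(C/\eps)\log(m+n)}$ operations.
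\end{itemize}
\end{corollary}

\subsection{Terminology}
\label{s:term}

\begin{itemize}
\item From now on the constants implied by $O(\cdot)$ depend only on $\Lambda$. By (A1) an admissible motion has $|\dot v|\le3\Lambda$ and uses at most $\Lambda$ units of energy per unit distance.
\item An admissible motion has {\em margin} $\mu$ if $-A_i^-+\mu\le\dot v\le A_i^+-\mu$ and $v\le V_i-\mu$.
\item Let $\chi(s)=3s^2-2s^3$. A {\em shunt} from $y$ to a point $y'\ge y$ in the same section is the motion $y+(y'-y)\chi(t/(6\Lambda^3))$ for $0\le t\le6\Lambda^3$. It starts and ends at rest and has $v\le1/(4\Lambda^2)$ and $|\dot v|\le1/(4\Lambda)$. Now (A3) with $\rho=0$ gives $A_i^\pm(x,0)\ge1/\Lambda$, and so $A_i^\pm\ge1/(2\Lambda)$ at these speeds. Hence shunting and standing still both have margin $1/(4\Lambda)$.
\item We add {\em virtual signals} $x_j=x_0$ for $j<0$ and $x_j=x_n$ for $j>n$. They are used only for counting, and passing them involves no movement. The {\em index} of a train is the number of the last signal, real or virtual, that it has passed.
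\item A vector $z=(z_1,\ldots,z_m)$ with entries in ${\mathbb Z}\cup\{\pm\infty\}$ is {\em separated} if $z_i\ge z_{i+1}+2$ for all $i<m$. Componentwise minima and maxima of separated vectors are separated, and so is $z+l$ for any integer $l$.
\end{itemize}

\section{Structure of the paper}

Section~\ref{s:pw} reviews related work and Section~\ref{s:con} explains what is new. In Section~\ref{s:plan} we replace strategies by discrete objects called plans. Section~\ref{s:real} shows that every plan yields a safe strategy, and Section~\ref{s:str} shows that every feasible strategy yields a plan with a nested structure. Section~\ref{s:sig} identifies the information that must be remembered about each part of such a plan. The algorithm and the proofs of the main results are in Section~\ref{s:alg}. Section~\ref{s:cs} checks the assumptions for a passenger service. The discretization of a single train is left to the Appendix.

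\section{Previous work}
\label{s:pw}

For the optimal control of one train see \cite{khm,key}, and for an exact convex relaxation see \cite{lu}. Necessary conditions for two safely separated trains were found for non-level track in \cite{alb18}, and the level-track strategies were computed in \cite{alb22}. The closest work is \cite{hpa}, which optimizes the clearance times for a fleet on level track when the active constraints are given. The later paper \cite{hkp} treats a fleet that is coupled by limits on energy use in given time intervals.

Numerical methods for several trains include pseudospectral methods \cite{wang} and nonlinear programming \cite{ye}. Peng and Akella \cite{peng} use mixed integer programming to coordinate robots with bounded acceleration on given paths. These methods do not come with a subexponential bound on the work needed to approach a global optimum.

Approximation schemes with proved guarantees are known for kinodynamic motion planning \cite{dxcr,dx}. They also allow a small relaxation of the constraints, but their running time is exponential in the number of degrees of freedom, which here is the number of trains. We know of no earlier scheme for Problem~\ref{p1} that is subexponential when $m$ and $n$ both grow.

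We borrow three ideas. Slowing a motion to create a margin for discretization comes from \cite{hol,dxcr}. Dynamic programming over a recursive dissection, with the error shared among logarithmically many levels, is the method of Arora \cite{aro} for Euclidean routing problems. The count used for Theorem~\ref{t2} is the classical entropy estimate for Lipschitz functions \cite{kt}.

\section{Contribution}
\label{s:con}

We divide the fleet recursively, both into groups of successive trains and into periods of time. The obstacle is that a piece with $L$ trains and duration $L$ meets its neighbours in about $L$ positions, speeds and signal times. Even after rounding these take exponentially many values. Nor can two pieces that nearly agree be joined by interpolation, because the bounds on acceleration are not convex in the signal times.

Two results remove the obstacle. Lemma~\ref{l:real} shows that pieces which disagree about the positions of the trains can still be joined. A train that is too far ahead can be held back without delaying the fleet, and a shortfall of $D$ sections can be made up by all trains together in time $O(D)$. Lemma~\ref{l:str} shows that gaps can be opened between groups of trains at every scale at once, at small total cost and with only a small change to the timetable. It is then enough to describe the boundary of each piece by $O(\eps^{-1}\log T)$ integers.

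\section{Runs and plans}
\label{s:plan}

Put $\Gamma=2\Lambda+2$. Let $C_0\ge128\Gamma$ be a sufficiently large constant depending only on $\Lambda$, and let $\lambda$ be the power of $1/2$ with $\eps/(2C_0)<\lambda\le\eps/C_0$. The constants implied in bounds that are written in terms of $\lambda$ will not depend on $C_0$. Define
$$
B=\lambda^{-2},\qquad L_k=2^k\lambda^{-3},\qquad\mu=\frac{\lambda}{2\Lambda},\qquad\zeta=\frac{\lambda^3}{3},
$$
$$
R=\frac{B}{1-\lambda}+\frac1\mu+6\Lambda^3+\Lambda+2=(1+O(\lambda))B.
$$
We assume that $T\ge L_0$. Shorter journeys are treated in Section~\ref{s:short}.

\subsection{The runs for an individual train}

For a large integer $N$ the {\em berth} for index $a$ is $y_a=x_a+1/N$ if $0\le a<n$. We set $y_a=x_0$ if $a<0$ and $y_a=x_n$ if $a\ge n$. A {\em run} from index $a$ to index $b\ge a$ is an admissible motion that starts from rest at $y_a$ at time $0$, together with times $0<\tau_{a+1}<\cdots<\tau_b\le R$. For a real signal $\tau_j$ is the signal time, after any scheduled stop has been served. For a virtual signal it is only a label. The run ends at time $\tau_b$, and it is empty if $b=a$. Its index at time $t\ge0$ is $a+\#\{j\mid\tau_j\le t\}$.

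\begin{lemma}
\label{l:list}
For any $R\ge2$ and $\mu,\zeta\in(0,1)$ there is an $N$ and, for each train and each index $a$, a list of runs from $a$ with the following properties. The number $N$, the length of a list and the work needed to construct it are bounded in terms of $R,\mu,\zeta,\Lambda$. Each listed run has a cost that is not less than its energy. Suppose that a motion has margin $\mu$ and meets the definition of a run, except that it starts at $x_a$, and that $b-a\le R$ and $\tau_b\le R-1$. Then some listed run has the same $a$ and $b$, has every $\tau_j$ within $\zeta$ of the given value, and has cost at most the given energy plus $\zeta$.
\end{lemma}

The proof is in the Appendix.

\subsection{Rounds, periods and slots}

The fleet will move in {\em rounds} numbered by $p\in{\mathbb Z}$. Round $p$ has nominal starting time $pB$. Let $q$ be the largest integer with $L_q\le T$, put $\kappa=\lceil\log_2(q+1)\rceil$ and define
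$$
\delta_k=B\cdot2^{\max\{\lfloor k/2\rfloor,\,k-\kappa\}}\qquad\mbox{for } 0\le k\le q.
$$
These are nondecreasing powers of two with $B\le\delta_k\le\lambda L_k$. Since $\delta_{k+2}\ge2\delta_k$ and $\delta_k/L_k=\lambda\max\{2^{-\lceil k/2\rceil},2^{-\kappa}\}$ we have
\begin{equation}
\label{sums}
\sum_{l\le k}\delta_l\le4\delta_k,\qquad\sum_{k\le q}\frac{\delta_k}{L_k}\le4\lambda,\qquad\frac{L_k}{\delta_k}\le\frac{2(q+1)}{\lambda}=O(\eps^{-1}\log T).
\end{equation}
A {\em period} of level $k$ is an interval $[lL_k,(l+1)L_k)$ and a {\em slot} of level $k$ is an interval $[l\delta_k,(l+1)\delta_k)$, where $l\in{\mathbb Z}$. Round $p$ belongs to the periods and slots that contain $pB$.

If $L_0$ divides $pB$, the {\em level of $p$} is the largest $k\le q$ for which $L_k$ divides $pB$, and we set $D_p=80\Gamma\delta_k$. Otherwise we set $D_p=0$. The sequence $D_p$ is periodic, and its sum over one period of level $q$ is
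\begin{equation}
\label{sumD}
\sum_pD_p\le\sum_{k\le q}80\Gamma\delta_kL_q/L_k=O(\lambda L_q).
\end{equation}

\subsection{Plans for the fleet}

Train $\TT_i$ is {\em active} throughout each period of level $q$ that meets $[d_{i,0}-T,f_{i,n}+T]$. Thus each train is active in $O(1)$ consecutive periods of level $q$, and the trains active in any one period are consecutive. Put $\omega=45\Gamma\lambda T$ and note that $\omega+B\le T$.

A {\em plan} assigns a listed run to each train in each round in which it is active. We write $a_{i,p}$ and $b_{i,p}$ for the initial and final indices of this run and $z_{i,p}(t)$ for its index at time $t$. The following conditions must hold whenever the runs concerned exist.
\begin{itemize}
\item[(P1)] $z_{i,p}(t)\ge z_{i+1,p}(t)+2$ for all $t\ge0$.
\item[(P2)] $a_{i,p}\le b_{i,p-1}+D_p$.
\item[(P3)] For $0\le j\le n$ we have $a_{i,p}<j$ if $pB\le d_{i,j}-\omega$, and $a_{i,p}\ge j$ if $pB\ge f_{i,j}+\omega$.
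\end{itemize}
The cost of a plan is the sum of the costs of its runs. Between rounds a plan allows a train to jump forwards by $D_p$ sections, or backwards by any amount.

\section{Calculating a safe strategy from a plan}
\label{s:real}

\begin{lemma}
\label{l:real}
From a plan of cost $Q$ one can construct, in $C_\eps mT^{O(1)}$ operations, a safe strategy that satisfies {\rm (\ref{relax})} and has $J\le Q+O(\lambda mT)$.
\end{lemma}

\begin{proof}
Set $a_{i,p}=b_{i,p}=z_{i,p}(t)=-\infty$ before $\TT_i$ is active and set them equal to $+\infty$ afterwards. The vectors $a_p$, $b_p$ and $z_p(t)$ are separated and (P3) holds for all $p$. By (P3) each train has $a_{i,p}<0$ in its first active round and $a_{i,p}\ge n$ in its last. Define
$$
c_p=\min_{p'\ge p}a_{p'}=\min\{a_p,c_{p+1}\}.
$$
These vectors are separated and nondecreasing in $p$. We arrange that at the start of round $p$ each train has index $c_{i,p}$ and is at rest at the corresponding berth. Let $e=\min\{b_p,c_{p+1}\}$, so that $e$ is separated and $c_p\le e\le c_{p+1}$. The round has two stages.

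{\em The first stage takes the indices from $c_p$ to $e$.} A train with $e_i=c_{i,p}$ stands still. If $e_i>c_{i,p}$ then $c_{i,p+1}>c_{i,p}$ and hence $c_{i,p}=a_{i,p}$. The train is therefore at the starting point of its run, and it follows the run until its index is $e_i-1$. If $1\le e_i\le n$ it then brakes to rest as in (A2), shunts immediately to $x_{e_i}$ and waits there for a time of at least $\Lambda$. For other values of $e_i$ it is already at rest at $x_{e_i}$. At one common instant, $R+O(1)$ after the start of the round, all of these trains pass their signals $x_{e_i}$ and begin to shunt to their berths. Before that instant the index vector is
$$
\max\{c_p,\min\{z_p(t),e-1\}\}
$$
and from that instant it is $e$. Both vectors are separated.

{\em The second stage takes the indices from $e$ to $c_{p+1}$.} There are $D_{p+1}$ steps. In step $l$ the index vector changes from $\min\{e+l-1,c_{p+1}\}$ to $\min\{e+l,c_{p+1}\}$, and again both are separated. Each train whose index is to increase shunts to the next signal and waits for a time of at least $\Lambda$. These trains then pass their signals at one instant and shunt to their berths. A step takes time $O(1)$. For a train that is active in rounds $p$ and $p+1$, condition (P2) gives $c_{i,p+1}\le e_i+D_{p+1}$, so the train reaches index $c_{i,p+1}$. For any other train the present index and $c_{i,p+1}$ are both negative or both at least $n$. We may therefore reset the whole vector to $c_{p+1}$ without moving any train.

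All of these motions are admissible and all scheduled stops are served. For $0\le j<n$ the index of $\TT_i$ reaches $j$ exactly at time $t_{i,j}$, and it reaches $n$ no earlier than $t_{i,n}$. Since the index vector is always separated, (\ref{safe}) holds. In each round an active train uses at most $O(1+D_{p+1})$ more energy than the cost of its run. Each train is active for $O(T/B)$ rounds, so (\ref{sumD}) gives the energy bound.

It remains to fix the times. Allot time $R+C_1(1+D_{p+1})$ to round $p$, where $C_1=O(1)$ is large enough for both stages. By (\ref{sumD}) the mean allotment over a period of level $q$ is $(1+O(\lambda))B$, which is at most $(1+\eps)B$ when $C_0$ is large. Add the same idle time to every round so that the mean is exactly $(1+\eps)B$. If round $0$ starts at time $0$ then, by (\ref{sumD}) again, round $p$ starts at time $(1+\eps)pB+O(\lambda T)$.

The time $t_{i,j}$ lies in the round $p$ for which $c_{i,p}<j\le c_{i,p+1}$. The first inequality and (P3) give $pB<f_{i,j}+\omega$. The second gives $a_{i,p+1}\ge j$ and so $(p+1)B>d_{i,j}-\omega$. Hence $t_{i,j}$ is within $C_2\lambda T$ of the interval $[(1+\eps)d_{i,j},(1+\eps)f_{i,j}]$, where $C_2=O(1)$. Delay the whole fleet by $C_2\lambda T$. Then (\ref{relax}) holds provided that $C_0\ge2C_2$.
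\end{proof}

\section{Constructing a nested plan from a feasible strategy}
\label{s:str}

The next lemma is the central step. It is used only in the analysis, so the algorithm does not need to know the strategy.

\begin{lemma}
\label{l:str}
For each feasible strategy with energy $J$ there is a plan of cost at most $J+O(\lambda mT)$ with the following structure. In each period of level $k$ the active trains are partitioned into groups of consecutive trains, called cells of level $k$.
\begin{itemize}
\item[{\rm (i)}] A period of level $q$ has at most $31$ cells of level $q$. For $k\ge1$ a cell of level $k$ is, in each half of its period, a union of at most $8$ cells of level $k-1$.
\item[{\rm (ii)}] A cell of level $k$ has at most $L_k$ trains. The indices of its runs lie in $[-11T,11T]$ and differ by less than $4L_k$.
\item[{\rm (iii)}] If $p$ has level $k$ and $\TT_i$ is active in rounds $p-1$ and $p$, then $|a_{i,p}-b_{i,p-1}|\le24\Gamma\delta_k$.
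\item[{\rm (iv)}] If rounds $p,p'$ lie in one slot of level $k$, during which $\TT_i$ and $\TT_{i+1}$ are in different cells of level $k$, then $a_{i,p}\ge b_{i+1,p'}+2$.
\end{itemize}
If the strategy has bounded headways then the following also hold.
\begin{itemize}
\item[{\rm (v)}] In {\rm (iv)} we have $a_{i,p}\ge b_{i+1,p'}+2+2\delta_k$.
\item[{\rm (vi)}] Within a cell of level $k$, both $|a_{i,p}-a_{i',p}|$ and $|b_{i,p}-b_{i',p}|$ are at most $25\Gamma\delta_k$ when $|i-i'|\le\delta_k$. The indices of one train over two adjacent slots of level $k$ in that cell also differ by at most $25\Gamma\delta_k$.
\end{itemize}
\end{lemma}

The proof occupies the rest of this section. In each round a train will replay a short part of the given strategy. Trains further along the line will replay slightly later parts, and this opens the gaps in (iv).

\subsection{The replay times}

Extend the given signal times by setting $t_{i,j}=t_{i,0}+j$ for $j<0$ and $t_{i,j}=t_{i,n}+j-n$ for $j>n$. Then for all $j\in{\mathbb Z}$,
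\begin{equation}
\label{ext}
t_{i,j+1}\ge t_{i,j}+1\qquad\mbox{and}\qquad t_{i,j+2}\le t_{i+1,j}.
\end{equation}
The first inequality follows from our choice of units. For the second, if $j<0$ then $t_{i,j+2}\le t_{i,2}+j\le t_{i+1,0}+j$, and if $j>n-2$ then $t_{i,j+2}\le t_{i+1,n-2}+j+2-n\le t_{i+1,j}$. Let $z_i(t)=\max\{j\mid t_{i,j}\le t\}$. By (\ref{ext}) the vector $z(t)$ is separated.

Put $\eta_k=\Gamma\delta_k/L_k$ and $\alpha_k=\eta_0+\cdots+\eta_k$, with $\alpha_{-1}=0$. By (\ref{sums}) we have $\alpha_k\le4\Gamma\lambda\le1/4$. Fix a train $\TT_i$ and a round $p$ in which it is active. Let $s_k$ be the start of the period of level $k$ that contains round $p$. Starting from $o_{q+1}=0$, define for $k=q,q-1,\ldots,0$
\begin{equation}
\label{rec}
\begin{gathered}
Z_k(t)=\max\{j\mid t_{i,j}-\alpha_kj-o_{k+1}\le t\},\\
\gamma_k=\lfloor Z_k(s_k)/L_k\rfloor,\qquad o_k=o_{k+1}+\Gamma\delta_k\gamma_k.
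\end{gathered}
\end{equation}
The first formula also defines $Z_{-1}(t)=z_i(t+o_0)$. The {\em replay time} and the indices of the run are
\begin{equation}
\label{replay}
\theta_{i,p}=pB+o_0,\qquad a_{i,p}=z_i(\theta_{i,p}),\qquad b_{i,p}=z_i(\theta_{i,p}+B).
\end{equation}
Thus level $k$ advances the replay by $\Gamma\delta_k$ for every $L_k$ sections travelled. The term $\alpha_kj$ in (\ref{rec}) anticipates the mean advance from the levels that have not yet been fixed. Note that $\gamma_k$ and $o_k$ depend on $p$ only through its period of level $k$. The function $Z_k$ depends on $p$ only through its period of level $k+1$, and $Z_q$ does not depend on $p$.

The sequence that defines $Z_k$ increases by at least $1/2$ at each step. Therefore
\begin{equation}
\label{lip}
0\le Z_k(t+s)-Z_k(t)\le2s\qquad\mbox{for all integers } s\ge0.
\end{equation}
Let $t\in[s_k,s_k+L_k]$. By (\ref{lip}) we have $L_k\gamma_k\le Z_k(t)<L_k(\gamma_k+3)$. The $j$th term of the sequence for $Z_{k-1}$, minus the $j$th term of the sequence for $Z_k$, equals
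$$
\eta_kj-\Gamma\delta_k\gamma_k=\eta_k(j-L_k\gamma_k).
$$
For $j=Z_k(t)+1$ this is nonnegative, so $Z_{k-1}(t)\le Z_k(t)$. For $j=Z_k(t)$ it is at most $3\Gamma\delta_k$, so $Z_{k-1}(t)\ge Z_k(t)-6\Gamma\delta_k$. We sum these bounds over the levels using (\ref{sums}). For $-1\le l<k$ and $t\in[s_{l+1},s_{l+1}+L_{l+1}]$ we obtain
\begin{equation}
\label{close}
0\le Z_k(t)-Z_l(t)\le24\Gamma\delta_k
\end{equation}
and, since $24\Gamma\delta_k\le L_k$,
\begin{equation}
\label{range}
Z_l(t)\in I_k:=[L_k(\gamma_k-1),L_k(\gamma_k+3)).
\end{equation}
In particular $a_{i,p},b_{i,p}\in I_k$. Also $L_l\gamma_l\in I_k$ for $0\le l\le k$, because $L_l$ divides $L_k$.

The train is active, so $|s_q-t_{i,0}|\le3T$. Hence $|Z_q(s_q)|\le6T+1$ and $|L_q\gamma_q|\le8T$. It follows that $|\gamma_q|\le15$, that $I_q\subset[-11T,11T]$ and that
$$
|\theta_{i,p}-pB|=\Bigl|\sum_{k\le q}\eta_kL_k\gamma_k\Bigr|\le44\Gamma\lambda T<\omega.
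$$
Since $d_{i,j}\le t_{i,j}\le f_{i,j}$, this proves (P3).

If $p$ has level $k$ then rounds $p-1$ and $p$ share the function $Z_k$. By (\ref{close}) both $b_{i,p-1}$ and $a_{i,p}$ lie between $Z_k(pB)-24\Gamma\delta_k$ and $Z_k(pB)$. If $L_0$ does not divide $pB$ then the two rounds share $o_0$, and $a_{i,p}=b_{i,p-1}$. This proves (iii) and (P2).

\subsection{The cells and the gaps between them}

We now compare trains in the same round and use a superscript to identify the train. If $o^{\,i}_{k+1}\ge o^{\,i+1}_{k+1}$ then (\ref{ext}) gives $Z_k^{\,i}\ge Z_k^{\,i+1}+2$. Hence $\gamma_k^{\,i}\ge\gamma_k^{\,i+1}$ and $o_k^{\,i}\ge o_k^{\,i+1}$. By downward induction these inequalities hold for every $k$.

Define a cell of level $k$ to be a maximal set of active trains with the same values of $\gamma_k,\ldots,\gamma_q$ in a given period of level $k$. Its trains are consecutive. Their values $Z_k(s_k)$ are distinct and have the same quotient on division by $L_k$, so there are at most $L_k$ of them. With (\ref{range}) this proves (ii). The condition $L_{k-1}\gamma_{k-1}\in I_k$ leaves $8$ values for $\gamma_{k-1}$, and there are at most $31$ values for $\gamma_q$. This proves (i).

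Next we claim that, for one train, $o_0$ varies by at most $\delta_k$ over a slot of level $k$. If $\delta_k\le L_0$ the slot lies in one period of level $0$ and $o_0$ is constant. Otherwise the slot is itself a period of some level $l$, with $L_l=\delta_k$. On this period $o_l$ and $I_l$ are fixed and
$$
o_0=o_l+\sum_{l'<l}\eta_{l'}L_{l'}\gamma_{l'},\qquad\mbox{where each } L_{l'}\gamma_{l'}\in I_l.
$$
So $o_0$ varies by at most $4L_l\alpha_q\le\delta_k$, as claimed.

In the situation of (iv) we have $\gamma_l^{\,i}>\gamma_l^{\,i+1}$ for some $l\ge k$, and therefore $\theta_{i,p'}\ge\theta_{i+1,p'}+\Gamma\delta_k$. Since $|p-p'|B\le\delta_k-B$ and $\Gamma=2\Lambda+2$, the claim gives
\begin{equation}
\label{gap}
\theta_{i,p}\ge\theta_{i,p'}-2\delta_k+B\ge\theta_{i+1,p'}+B+2\Lambda\delta_k.
\end{equation}
Thus $a_{i,p}\ge z_i(\theta_{i+1,p'}+B)\ge b_{i+1,p'}+2$, which is (iv).

Suppose now that the strategy has bounded headways. Then (\ref{head}) holds for all $j\in{\mathbb Z}$, and by (\ref{ext}) we have $t_{i,j+1}\le t_{i+1,j}\le t_{i,j}+\Lambda$ for $i<m$. So $\TT_i$ passes at least $2\delta_k$ signals in the additional time $2\Lambda\delta_k$ in (\ref{gap}). This proves (v). If $i<i'\le i+\delta_k$ and the two trains lie in one cell of level $k$, then they share $o_{k+1}$ and $t_{i',j}\le t_{i,j}+\Lambda\delta_k$. Hence
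$$
Z_k^{\,i'}(t)\le Z_k^{\,i}(t)\le Z_k^{\,i'}(t+\Lambda\delta_k)\le Z_k^{\,i'}(t)+2\Lambda\delta_k.
$$
Also, by (\ref{lip}), each $Z_k^{\,i}$ varies by at most $4\delta_k$ over two adjacent slots. Since $2\Lambda\le\Gamma$ and $4\le\Gamma$, both parts of (vi) now follow from (\ref{close}) with $l=-1$.

\subsection{The runs and their cost}

We must still supply runs with the indices in (\ref{replay}). Fix a round and a cell of level $0$. All of its trains have the same replay time $\theta$. Define a slow clock $w$ by
$$
w(0)=0,\qquad\dot w(s)=\min\{\mu s,1-\lambda\}.
$$
Let $X_i(t)$ be the position of $\TT_i$ in the given strategy, and suppose that $\TT_i$ is the $l$th train in the cell. Write $a=a_{i,p}$ and $b=b_{i,p}$. If $a=b$ we use the empty run. Otherwise the train shunts from $x_a$ to $X_i(\theta)\in[x_a,x_{a+1}]$ and stands there until time $S_l=6\Lambda^3+\Lambda+3\zeta l$. This wait serves any scheduled stop that is in progress at time $\theta$. At time $S_l+s$ its position is $X_i(\theta+w(s))$. Thus
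$$
\tau_j=S_l+w^{-1}(t_{i,j}-\theta)\qquad\mbox{for } a<j\le b.
$$
We have $b-a\le B$, and $\tau_b\le R-1$ because $3\zeta l\le3\zeta L_0=1$. No later stop is shortened.

With $\rho=\dot w\le1-\lambda$, the new speed is $\rho\dot X_i$ and the new acceleration is $\rho^2\ddot X_i+\ddot w\dot X_i$. By (A3) the first term of the acceleration lies at least $\lambda/\Lambda=2\mu$ inside the bounds that apply at the new speed. The second term lies in $[0,\mu]$. Also $\rho\dot X_i\le V_i-2\mu$. The motion therefore has margin $\mu$, and we replace it by a listed run as in Lemma~\ref{l:list}.

To check (P1) inside the cell, note that $a_{i,p}\ge a_{i+1,p}+2$ and suppose that $\TT_{i+1}$ passes signal $j$ during its run. By (\ref{ext}), either $a_{i,p}\ge j+2$ or $\TT_i$ passes signal $j+2$ during its own run. In the second case $\TT_i$ does so at least $3\zeta$ earlier before the replacement, and so it is still earlier afterwards. Between different cells (P1) follows from (iv). We have constructed a plan.

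Let $E_i(j)$ be the energy used by $\TT_i$ up to $x_j$ in the given strategy. The shunt and the initial ramp of the clock cover a distance $O(1/\lambda)=O(\lambda B)$. On the remaining distance, which is at most $B$, the force at each point differs from the given force by $O(\lambda)$. So the run costs at most $E_i(b_{i,p})-E_i(a_{i,p})+O(\lambda B)$. When we sum over the active rounds the terms in $E_i$ telescope, apart from the differences
$$
E_i(b_{i,p-1})-E_i(a_{i,p})\le\Lambda^2|b_{i,p-1}-a_{i,p}|\le\Lambda^2D_p.
$$
By (\ref{sumD}) the total cost for $\TT_i$ is at most $E_i(n)+O(\lambda T)$. This completes the proof of Lemma~\ref{l:str}. $\hfill\Box$

\section{Blocks and their signatures}
\label{s:sig}

By Lemma~\ref{l:str}(ii) and (P1), a feasible problem has at most $12T$ active trains in any period. We assume this bound throughout the section.

A {\em block} of level $k$ consists of a period of level $k$, a group of consecutive active trains, and a listed run for each of these trains in each round of the period. The indices must lie in $[-11T,11T]$, and all instances of (P1)--(P3) that involve only these runs must hold. Each cell in Lemma~\ref{l:str}, together with its runs, is a block.

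The {\em signature} of a block records its period, its group of trains and four lists:
\begin{enumerate}
\item $\lfloor a_{i,p}/\delta_k\rfloor$ for each train, where $p$ is the first round;
\item $\lfloor b_{i,p}/\delta_k\rfloor$ for each train, where $p$ is the last round;
\item the largest $b_{i,p}$ in each slot of level $k$, where $\TT_i$ is the first train;
\item the smallest $a_{i,p}$ in each slot of level $k$, where $\TT_i$ is the last train.
\end{enumerate}
Write $M=L_k/\delta_k$. The first two lists are nonincreasing by (P1). The signature is {\em proper} if each of them falls by at most $4M$ in total. Such a list is determined by its first entry and the positions of at most $4M$ unit decrements. The last two lists each have $M$ entries. By (\ref{sums}), the number of proper signatures for a given period is at most
\begin{equation}
\label{count1}
T^{O(M)}=T^{O(\eps^{-1}\log T)}.
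\end{equation}
By Lemma~\ref{l:str}(ii) the signature of every cell is proper.

For Theorem~\ref{t2} we use a {\em reduced signature}. In the first two lists we retain only the first train, the last train and the trains whose number $i$ is a multiple of $\delta_k$. In the last two lists we divide each entry by $\delta_k$ and round down. A reduced signature is {\em proper} if the group has at most $L_k$ trains and successive entries in each list differ by at most $25\Gamma$. Each list then has at most $M+2$ entries, and the number of proper reduced signatures for a given period is at most
\begin{equation}
\label{count2}
T^{O(1)}(50\Gamma+1)^{4(M+2)}=T^{O(1/\eps)}.
\end{equation}
If the strategy in Lemma~\ref{l:str} has bounded headways then, by (ii) and (vi), the reduced signature of every cell is proper.

\begin{lemma}
\label{l:swap}
In the plan of Lemma~\ref{l:str}, replace any collection of cells of level $k$ by blocks with the same signatures. The result is a plan. If $k<q$, the blocks that now occupy the cells of level $k+1$ have unchanged signatures. When the given strategy has bounded headways the same statements hold for reduced signatures.
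\end{lemma}

\begin{proof}
We need only check (P1) between neighbouring blocks in one period, and (P2) between successive periods.

Consider first the full signatures. The fourth list of the leading block and the third list of the following block show that (iv) still holds at level $k$, and this implies (P1). The indices at the start and end of a period change by less than $\delta_k$. The first round $p$ of a period has some level $l\ge k$. Hence (iii) gives $a_{i,p}-b_{i,p-1}\le24\Gamma\delta_l+2\delta_k\le D_p$ for the new runs.

With reduced signatures the extreme indices in each slot change by less than $\delta_k$, so (P1) follows from (v). Every train lies between two retained trains whose numbers differ by at most $\delta_k$. In both the old and the new block the indices are monotone in $i$. By (vi), each index at the start or end of a period therefore changes by at most $(25\Gamma+1)\delta_k$. Hence $a_{i,p}-b_{i,p-1}\le24\Gamma\delta_l+52\Gamma\delta_k\le D_p$.

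Finally, $\delta_k$ divides $\delta_{k+1}$. Thus a value rounded at level $k$ determines the value rounded at level $k+1$, a slot of level $k+1$ is a union of slots of level $k$, and a train retained at level $k+1$ is also retained at level $k$. So the signature of a block, of either kind, is determined by the signatures of its parts.
\end{proof}

\section{A general solution algorithm}
\label{s:alg}

\subsection{The algorithm for long journeys}

Let $T\ge L_0$. We use signatures for Theorem~\ref{t1} and reduced signatures for Theorem~\ref{t2}. Periods with no active train are ignored.

\begin{description}
\item[Step 1.] If some period has more than $12T$ active trains, report that there is no solution.
\item[Step 2.] Enumerate the blocks of level $0$ whose indices differ by less than $4L_0$. For each proper signature that occurs, store a block of least cost.
\item[Step 3.] For $k=1,\ldots,q$ and each period of level $k$, try every choice of at most $8$ stored blocks of level $k-1$ from each half of the period. Retain the choices that fit together without overlap to form a block of level $k$. For each proper signature that occurs, store a block of least cost.
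\item[Step 4.] For each period of level $q$ list all {\em layers}. A layer is a set of at most $31$ stored blocks of level $q$ whose groups partition the active trains and which together satisfy (P1).
\item[Step 5.] By a shortest-path calculation, choose one layer for each period so that successive layers satisfy (P2) and the total cost is least. If this is impossible, report that there is no solution.
\item[Step 6.] Convert the resulting plan to a strategy by Lemma~\ref{l:real}.
\end{description}

\begin{proof}[Proof of Theorems~\ref{t1} and \ref{t2} when $T\ge L_0$]
By Lemma~\ref{l:real} any returned strategy is safe and satisfies (\ref{relax}). Take any feasible strategy with energy $J'$, and with bounded headways in the case of Theorem~\ref{t2}. Consider the plan given by Lemma~\ref{l:str}. The algorithm does not stop at Step~1.

We claim that for every cell some stored block has the same signature and no greater cost. At level $0$ the cell itself is enumerated in Step~2. At level $k\ge1$, replace each part of the cell by the stored block given by induction. By Lemma~\ref{l:swap} the result is a block with the same proper signature as the cell, and its cost is no greater. By Lemma~\ref{l:str}(i) it is examined in Step~3. This proves the claim.

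Apply Lemma~\ref{l:swap} once more, at level $q$. It shows that Step~5 has a choice of layers with total cost at most $J'+O(\lambda mT)$. By Lemma~\ref{l:real} the returned strategy has energy at most $J'+O(\lambda mT)$, which is at most $J'+\eps mT$ when $C_0$ is large. The output does not depend on the strategy used for comparison, so we may take the infimum over $J'$.

There are $O(m)$ periods of level $q$ to consider, and each contains $O(T)$ periods of lower level. A block in Step~2 has at most $2L_0$ trains and $L_0/B$ rounds. There are $O(T)$ choices for its first train and $O(T)$ for its least index, so Step~2 takes $C_\eps T^{O(1)}$ operations per period. Let $\Sigma$ be the bound in (\ref{count1}) or (\ref{count2}). Steps~3, 4 and 5 examine $O(\Sigma^{16})$, $O(\Sigma^{31})$ and $O(\Sigma^{62})$ combinations per period, and each is tested in $C_\eps T^{O(1)}$ operations. The stated operation counts follow.
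\end{proof}

\subsection{The algorithm for short journeys}
\label{s:short}

\begin{proof}[Proof of Theorems~\ref{t1} and \ref{t2} when $T<L_0$]
Apply Lemma~\ref{l:list} with $4L_0$ in place of $R$. The candidates for $\TT_i$ are the listed runs from index $-1$ to index $n$ that satisfy (\ref{relax}) when they are started at time $(1+\eps)d_{i,0}$. Condition (\ref{safe}) couples only successive trains. Hence a shortest-path calculation finds a safe choice of least cost, if there is one, in $C_\eps m$ operations.

Take a feasible strategy with signal times $t_{i,j}$ and put $\xi=1+\eps-1/(1-\lambda)$, so that $\eps-2\lambda\le\xi\le\eps-\lambda$. Run each train at $1-\lambda$ times its given speed, and choose the departure times so that the signal times become
\begin{eqnarray*}
t'_{i,j}&=&t_{i,j}/(1-\lambda)+\xi t_{i,0}+(\eps-\lambda)T+\zeta\\
&=&(1+\eps)t_{i,j}-\xi(t_{i,j}-t_{i,0})+(\eps-\lambda)T+\zeta.
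\end{eqnarray*}
By (A3) these motions have margin $\mu$, and the energy of each changes by $O(\lambda n)$. Since $t_{i+1,0}\ge t_{i,0}+2$, the first expression shows that (\ref{safe}) holds with at least $2\xi\ge2\zeta$ to spare. The second shows that (\ref{relax}) holds with at least $\zeta$ to spare on each side. Each journey ends within $3T<4L_0-1$ of the time $(1+\eps)d_{i,0}$. Lemma~\ref{l:list} therefore supplies a safe choice of candidates whose cost exceeds the given energy by $O(\lambda mT)$, which is at most $\eps mT$ when $C_0$ is large.
\end{proof}

\subsection{Relative error, punctuality and line occupancy}

\begin{proof}[Proof of Corollary~\ref{c1}]
(a) On level track a journey from rest to rest uses energy at least $\int u\,dx=\int r_i\,dx\ge n/\Lambda$. Hence $mT\le\Lambda^2J^*$.

(b) Apply Theorem~\ref{t1}, with the same $T$, to the windows
$$
[\,d_{i,j}/(1+\eps),\ (f_{i,j}-\eps T)/(1+\eps)\,].
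$$
The strategy with reserve becomes feasible for these windows when it is run $1+\eps$ times faster. This changes the force at each point by $O(\eps)$, so its energy is then at most $J'+O(\eps mn)$. For these windows (\ref{relax}) says precisely that $d_{i,j}\le t_{i,j}\le f_{i,j}$.

(c) Let $S^*$ be the infimum of the timespan. Clearly $S^*\ge n$. If we start from the indices $1-2i$ and repeat the step used in the second stage of Lemma~\ref{l:real}, then every train has finished after $n+2m$ steps. So $S^*=O(m+n)$. Put $\eps'=\eps/4$. Apply Theorem~\ref{t1} with tolerance $\eps'$ and all windows equal to $[0,T]$, for $T=n(1+\eps')^l$ and $l=0,1,\ldots$, until a strategy is returned. This happens at the latest when $T$ first exceeds $S^*$. The timespan is then at most $(1+2\eps')(1+\eps')S^*\le(1+\eps)S^*$.
\end{proof}

\section{Case study}
\label{s:cs}

\begin{cs}
\label{cs1}
We check the assumptions for the level-track model of the Glasgow to Edinburgh service in {\rm \cite{hpa}}. In metres and seconds the performance functions are
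$$
H(v)=\min\{0.84,\,9.10/v\},\qquad K(v)=\min\{1,\,10.83/v\},
$$
$$
r(v)=0.12+0.0001v+0.00004v^2.
$$
We take the speed limit to be $44.61$, which is just above the greatest attainable speed. Up to this speed $K+r>0.44$. With $\beta=0.44$ the stopping distance is less than $2262$ and the shortest section has length $2690$. Thus {\rm (A2)} holds. The left side of {\rm (\ref{a3test})} exceeds $0.36$ for $A^+$ and $0.96$ for $A^-$, so {\rm (A3)} holds for a suitable $\Lambda$. The unit of time in Section~\ref{s:ass} is about one minute. A single value of $\Lambda$ serves for any number of these trains on a line made from any number of these sections. $\hfill\Box$
\end{cs}

\begin{remark}
The assumptions do not make the energy convex in the signal times. Impose a speed limit of $30$ on the same train, and consider a section of length $2690$ between two sections that are both covered at this speed. The train can stop in $866$ metres and regain its speed in $1627$ metres, so every traversal time $\tau\ge2690/30$ is possible. The least energy used on the section is a bounded function of $\tau$. It equals $2690\,r(30)<428$ at the smallest $\tau$. It is also at least $[30^2-(2690/\tau)^2]/2$, which tends to $450$. A bounded convex function on this half-line cannot increase. $\hfill\Box$
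\end{remark}

\section{Conclusions}

Under (A1)--(A3), and for any fixed tolerance in the energy and the timetable, the general train separation problem can be solved with work that is linear in the number of trains and quasi-polynomial in the duration of one journey. The guarantee is relative to the global optimum and the separation conditions are never relaxed. The work is polynomial when the comparison is with strategies that have bounded headways.

The constants are very large and the strategies contain many unscheduled halts, so the algorithm is not intended for a service as small as the one in Case Study~\ref{cs1}. We have not obtained a polynomial bound for unrestricted headways. The extra logarithm in (\ref{count1}) is needed to record exactly which train follows each large gap and exactly where a train makes each long halt. We do not know whether this information can be dispensed with.

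\appendix

\section{Appendix: A finite list of runs for one train}

\begin{proof}[Proof of Lemma~\ref{l:list}]
We list the empty run with cost $0$. In this proof $o(1)$ denotes a quantity of size at most $C'/N$, where $C'$ depends only on $R$ and $\Lambda$.

Take a motion as in the lemma and put $\tau_a=0$. For $a<j\le b$ divide $[\tau_{j-1},\tau_j]$ into a {\em passage} followed by a {\em wait}. If $1\le j\le n$ the passage lasts until the train first reaches $x_j$, and its duration lies in $[1,R]$. Otherwise the passage is empty. The train is at rest during any wait of positive duration. Round all of these durations up to multiples of $1/N$. This changes each $\tau_j$ by $o(1)$ and shortens no stop.

Divide each nonempty passage into $N$ equal steps. Round the speeds at the $N+1$ nodes up to multiples of $N^{-2}$, and replace $0$ by $N^{-2}$ at the interior nodes. Interpolate these speeds linearly over $N$ equal steps of the rounded passage. Let $Y(t)$ be the distance covered and let $\ell'$ be its final value. The required distance $\ell$ is $x_j-x_{j-1}$, reduced by $1/N$ when $j-1=a$, and $\ell-\ell'=o(1)$. Replace $Y$ by
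$$
Y+(\ell-\ell')\,\chi(Y/\ell').
$$
The passage now has the correct length. Its end speeds are unchanged because $\chi'(0)=\chi'(1)=0$, so successive passages and waits fit together. The speed is positive inside each passage, so the signal times are the rounded times.

Compare a step of the new motion with the corresponding step of the given motion. The positions and speeds differ by $o(1)$. The new acceleration differs by $o(1)$ from the mean of the given acceleration, because the step has duration at least $1/N$ and the speeds were rounded by at most $N^{-2}$. By (A1) the new motion has margin $\mu-o(1)$, and its force differs by $o(1)$ from the mean of the given force. The positive part of a mean is at most the mean of the positive part. Hence the energy increases by at most $o(1)$. Choose $N\ge4$ so large that the margin is at least $\mu/2$, the times change and the energy increases by at most $\zeta/2$, the interpolated speeds have slope at most $4\Lambda$ in absolute value, and $|\ell-\ell'|\le1/4$.

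The new motion is determined by $b$ and by the rounded durations and speeds. The number of possible choices is bounded in terms of $R$ and $N$. Enumerate them. Discard any choice that violates the last two bounds, has a speed above $1$ or a zero speed at an interior node, or does not have the times, matching speeds and stops required of a run. The remaining motions are polynomial on each step, with derivatives bounded in terms of $R$, $N$ and $\Lambda$. Since the data are Lipschitz, a bounded number of sample points suffices to accept every motion with margin $\mu/2$, to reject every inadmissible motion, and to find an upper estimate of the energy with error at most $\zeta/2$. The accepted motions form the list and these estimates are their costs.
\end{proof}

\end{document}
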